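# Every Decidable NIP Structure over (ℕ, <) Has an Expansion with a Finitely Axiomatisable Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reflection replaces an induction scheme by finitely many axioms in a larger language. The usual constructions provide induction only for formulas of the old language. By a theorem of Ryll-Nardzewski, this cannot be repaired within one sort once addition and multiplication are present.

We show that it can be repaired for a large class of structures. Let $\mathfrak B=(\mathbb N,<,R_1,\dots,R_k)$ be NIP, that is, without the independence property. Then the theory of $\mathfrak B$ is decidable if and only if finitely many relations on $\mathbb N$ can be added so that the complete theory of the resulting structure is finitely axiomatisable. In particular, the axioms prove induction for every formula of their own language. If a second copy of $\mathbb N$ is allowed as a new sort, NIP can be replaced by a growth condition, which Büchi arithmetic satisfies.

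## 1 Introduction

First-order provers take finitely many axioms as input, whereas induction is an infinite scheme. Most work on automated induction therefore modifies the calculus [4, 19, 20]. Schoisswohl and Kovács [22] modify the input instead. They add sorts for syntax and a truth predicate, and state induction as a single axiom about that predicate. The method is related to the theorem of Kleene, Craig and Vaught that every recursively enumerable theory of finite signature without finite models has a finite conservative extension [3, 13, 17].

Such an extension introduces new symbols, and with them new instances of induction that it need not prove. One would like a finite extension that leaves nothing to be added, because it proves every sentence of its own language that is true in the intended model. A complete first-order prover would then be a decision procedure for that model, without any induction rule.

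The classical results are negative. No consistent finite one-sorted extension of Robinson arithmetic proves induction for its whole language [16, 21]; see [8] for related incompleteness results. Presburger arithmetic is not finitely axiomatisable in its own language (see [5]), and the same question for Büchi arithmetic is raised in [14]. The closest positive results are those of Hanf [12] and Peretyat'kin [18], who construct finite theories with the same Lindenbaum algebra as a given recursively enumerable theory. Their constructions add new elements. They do not preserve the universe $\mathbb N$, and they do not arrange the new elements in an order satisfying induction.

Our contributions are as follows.

- We construct a reflective extension that verifies the theory of its own auxiliary objects. If a structure over $(\mathbb N,<)$ is decidable, and the iterates of one definable function bound all its definable functions, this gives a finite complete theory with one more sort of order type $\omega$ (Section 3).
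- We remove the additional sort for decidable NIP structures. Hence an NIP structure over $(\mathbb N,<)$ has a finitely axiomatisable expansion on the same universe exactly when it is decidable (Section 4).
- We give examples, and show that one additional unary predicate suffices for these structures when addition is definable (Section 5).

Several ingredients have precedents. Hiding a computation from formulas of bounded rank goes back to Hanf, and self-checking computations appear in fixed-point tilings [6]. Eliminating the largest element of a sparse set first is Semenov's method [23]. Section 4.2 uses Gaifman's construction of definable types [11], and follows the idea of Baldwin and Benedikt [1] that NIP structures induce little structure on indiscernible sequences. Sparse sets with minimal induced structure in Presburger arithmetic are studied in [26].

## 2 Preliminaries

All signatures are finite. An *arithmetic structure* is a relational structure $\mathfrak B=(\mathbb N,<,R_1,\dots,R_k)$, where functions are represented by their graphs. It is *decidable* if $\mathrm{Th}(\mathfrak B)$ is. All its elements are definable, and least witnesses give definable Skolem functions. We write $\bar z\le b$ if every entry of $\bar z$ is at most $b$. In an arbitrary model, an element is *standard* if it has finitely many predecessors.

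A structure is *NIP* if, in its elementary extensions, no formula with parameters changes its truth value infinitely often along an indiscernible sequence of tuples [24]. We say that $\mathfrak B$ has *finitely generated growth* if there is a definable $f:\mathbb N\to\mathbb N$ such that every definable $g:\mathbb N\to\mathbb N$ is bounded by some iterate $f^k$.

A *word* is a linear order, possibly infinite, whose positions carry letters from a finite alphabet. Ordered sums are written as concatenation or with $\sum$. We write $v\equiv_r w$ if $v$ and $w$ satisfy the same sentences of quantifier rank $r$. We use three published facts.

- **(W1)** Replacing the summands of a sum by $\equiv_r$-equivalent words preserves $\equiv_r$. Sums of copies of one word, over discrete orders with endpoints and at least $2^r$ elements, are all $\equiv_r$-equivalent. In particular $w^{2^r}\equiv_r w^{2^r+1}$ [9, 25].
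- **(W2)** There are finitely many $\equiv_r$-classes, and sentences defining them can be computed. Satisfiability over finite words is decidable [2, 25].
- **(W3)** (Stavi's theorem [10].) There are four first-order definable binary operations on sets of positions with the following property. Every formula with one free variable is equivalent, over all words, to an expression built from the letters using these operations and Boolean operations. Such an expression can be found by proof search.

Suppose that $\mathfrak B$ has finitely generated growth. We may assume that $f$ is monotone, that $f(x)>x$, and that the graph of $f$ is a relation of $\mathfrak B$. Let $A_0$ state that $<$ is a discrete linear order with a first element, and that $f$ is a total monotone function with $f(x)>x$. Let $\Theta$ be the set of sentences true in every substructure $[0,b]$ of $\mathfrak B$. If $\mathfrak B$ is decidable, so is $\Theta$.

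**Lemma 1.** *If all initial segments $[0,b]$ of a model $N$ of $A_0$ satisfy $\Theta$, then $N\models\mathrm{Th}(\mathfrak B)$.*

*Proof.* Call a formula bounded if its quantifiers have bounds of the form $f^k(\max\bar x)$. For a bounded $\varphi(\bar x)$ there is $k$ such that $\varphi(\bar x)$ can be evaluated in any segment containing $f^k(\max\bar x)$. If $\mathfrak B\models\forall\bar x\,\varphi$, then "$\varphi(\bar x)$ holds whenever $f^k(\max\bar x)$ exists" belongs to $\Theta$, so $N\models\forall\bar x\,\varphi$.

It now suffices to show that each formula, with a dummy free variable if necessary, is equivalent to the same bounded formula in $\mathfrak B$ and in $N$. We argue by induction, and the only nontrivial case is $\exists y\,\varphi(\bar x,y)$ with $\varphi$ bounded. In $\mathfrak B$, the maximum of the least witnesses for $\bar x\le u$ is a definable function of $u$. So for some $k$ the bounded formula
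$$\varphi(\bar x,y)\to\exists y'\le f^k(\max\bar x)\ \varphi(\bar x,y')$$
holds universally in $\mathfrak B$, and hence in $N$. ∎

## 3 Layered reflective extension

Throughout this section, $\mathfrak B$ is decidable and has finitely generated growth.

We attach a few words to every number $m$. Some of them record evaluation games played on $[0,m]$. Another holds jobs that check a list of sentences and advance one step from $m$ to $m+1$. The jobs are surrounded by so many dummy jobs that the first-order theory of this word is known in advance. The jobs can therefore check that theory too.

### 3.1 Layers

A *layer* extends a many-sorted theory, whose symbols we call *old*, by one sort. This sort is partitioned into nonempty *fibres* $G_c$, each of which is a word. The index $c$ ranges over a definable set of tuples of old elements, and its coordinates are given by unary functions on the new sort. One coordinate is a number, the *level* $\mathrm{lev}$. A *free* layer has no further structure.

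Let $\mathfrak M_m$ consist of the old sorts, the number $m$, and the fibres of level $m$ with their order, letters and indices. A *recursive* layer has finitely many additional unary functions, called *links*, and finitely many axioms stating the following.

- The fibres of level $0$ are given finite words, on which each link is the identity or a definable constant.
- The links map the elements of level $m+1$ bijectively onto a set of tuples from $\mathfrak M_m$. This set, and the indices, order and letters of the corresponding elements, are defined in $\mathfrak M_m$ by fixed formulas.

We specify recursive layers by equations between words. The links of a position are the positions and summation indices it comes from, together with a number below a constant $C$ that tells which part of the equation produced it. Links not needed for that part take a definable default value.

A *link term* is a variable of the new sort followed by zero or more links or index coordinates. A *fibre formula* says that its arguments lie in one fibre and satisfy a given formula of words there. A layer is *determined* in a theory if, for each sentence $\chi$ about words, the theory proves "$G_c\models\chi$" equivalent to an old formula in $c$.

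**Lemma 2 (Elimination).** *If a layer is determined, then every formula in the old symbols and those of the layer is equivalent to a Boolean combination of old formulas and fibre formulas, applied to old variables and link terms.*

*Proof.* It suffices to eliminate $\exists v$ from a conjunction $\psi$ of such formulas and their negations. If $v$ has an old sort, the quantifier is absorbed into an old formula. So let $v$ have the new sort.

For a free layer, distinguish cases according to which variables have equal indices. If $v$ shares its fibre with a free variable, the quantifier is absorbed into a fibre formula. Otherwise $\exists v$ asks for a further index $c$ that satisfies an old formula and has $G_c\models\exists v\,\chi(v)$. This is an old condition, since the layer is determined. The same argument applies to formulas of $\mathfrak M_m$, uniformly in $m$.

For a recursive layer, let $d$ exceed the lengths of all link terms in $\psi$. Consider the levels of the new variables together with $0$, and distinguish cases according to the exact differences between them that are at most $d$. Join two variables if their levels differ by at most $d$, and let $X$ be the connected component of $v$. A fibre formula mixing terms from inside and outside $X$ is false, because these terms have different levels. Fibre formulas entirely outside $X$ can be moved out of the quantifier.

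Let $m$ be the least level in $X$ minus $d$, or $0$ if this is negative. In the case at hand, each variable of $X$ has level $m+j$ for a known $j$. By iterating the recursion we interpret these finitely many levels, and all links that $\psi$ uses on them, in $\mathfrak M_m$. An element is represented by a tuple of its link terms. Thus "some $v$ of level $m+j$ satisfies $\psi$" becomes a formula of $\mathfrak M_m$, to which the previous argument applies.

If $X$ contains a free variable, then $m$ is definable from its level. Otherwise the result is an old formula, which absorbs $\exists m$. ∎

### 3.2 Evaluation games

**Assignments.** The first layer uses a one-letter alphabet. The fibre $K_0$ is a single point, and
$$K_{m+1}=K_m\times[0,m], \tag{1}$$
ordered lexicographically. We call its elements *nodes*, and the two links $\mathrm{parent}$ and $\mathrm{last}$. All nodes are ordered first by level and then within their fibre.

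**Games.** Let $k\ge2$ bound the arities of $\mathfrak B$. A *configuration* is a tuple $c=(c_0,\dots,c_k)$ of nodes, called its registers. Its level is the largest level of a register. Let $o$ be the configuration of level $0$. The *label* $\lambda(c,c')\in\{1,\dots,L-1\}$ records

- the equalities and parent relations among the nodes of $c$ and $c'$, and
- the atomic formulas of $\mathfrak B$ satisfied by $\mathrm{lev}(c'_0),\mathrm{last}(c'_1),\dots,\mathrm{last}(c'_k)$.

Write $[n]$ for the *block* $\mathsf a^n\mathsf b$. Let ${\uparrow}w$ be obtained from $w$ by inserting $\mathsf a^L$ before each $\mathsf b$. The second layer has a fibre $W(c,t)$ of level $t$ for each configuration $c$ of level at most $t$:
$$W(c,0)=\mathsf b,\qquad W(c,t+1)=\sum_{c'}\ [\lambda(c,c')]\ {\uparrow}W(c',t). \tag{2}$$
Here $c'$ runs lexicographically through the configurations of level at most $t$.

Let $A_1$ consist of $A_0$, the axioms of these two layers, and the following statements. Every fibre is discrete and has endpoints. In a fibre of $W$, every position has a first $\mathsf b$ at or after it, and a last $\mathsf b$ before it if there is any. Thus a fibre of $W$ is a sum of possibly infinite blocks over a discrete order with endpoints.

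**Lemma 3.** *Both layers are determined in $A_1$.*

*Proof.* Fix $r$ and put $j=2^r$. By (W1), the fibres $K_m$ with $m\ge j$ are all $\equiv_r$-equivalent. The others are fixed by (1).

If $t\ge j$, then $W(c,t)$ has at least $j$ blocks. So ${\uparrow}^jW(c,t)\equiv_r[j]^j$ by (W1). Unfolding (2) $j$ times presents $W(c,t+j)$ as a sum of finite blocks and of words ${\uparrow}^jW(c',t)$. Replacing the latter by $[j]^j$ gives an $\equiv_r$-equivalent word that is interpreted in the old sorts, uniformly in $c$ and $t$. For the levels below $2j$, unfold (2) completely. ∎

**Lemma 4.** *From a sentence $\theta$ in the signature of $\mathfrak B$ one can compute a number $D$ and a sentence $\theta^W$ such that $A_1$ proves, for all $t$,*
$$W(o,t)\models\theta^W\iff [0,b]\models\theta\ \text{ for all } b \text{ with } b+D\le t.$$

*Proof.* A *play* of length $i$ is a sequence of configurations $o=c^0,c^1,\dots,c^i$ in which $c^h$ has level at most $t-h$. Fix a standard $i\ge1$ and unfold (2). The plays of length $i$ correspond exactly to the blocks $[\lambda+L(i-1)]$ of $W(o,t)$ with $1\le\lambda<L$, and then $\lambda=\lambda(c^{i-1},c^i)$. A play of length $i+1$ extends the last play of length $i$ that precedes it in the word. Hence formulas of words can quantify over the next move of a play, subject to any condition on its label.

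Let $\theta$ be prenex with $n\ge1$ quantifiers, and put $D=3n$. The sentence $\theta^W$ quantifies universally over first moves that make all registers equal. Let $b$ be their level. All later moves keep $c_0$ unchanged. The condition $b+D\le t$ holds exactly when the first move extends to such a play of length $D$, and $\theta^W$ considers only these first moves.

Each quantifier of $\theta$ is translated into the same quantifier over moves that replace $c_1=\dots=c_k$ by a common child with $\mathrm{last}\le b$. An atom of $\theta$ is then evaluated by at most $n-1$ further moves, in which each register stays or passes to its parent. These moves bring the required variables into the registers, and the label gives the truth value.

We use at most $2n$ moves, and nodes of level at most $b+n$. All these moves are available when $b+3n\le t$. ∎

### 3.3 Jobs

A *rewriting* replaces each position of a word by one of finitely many finite words, the choice being made by first-order formulas in that position. A sentence about the result translates effectively into a sentence about the original word.

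**Lemma 5.** *There are a finite alphabet $\Gamma\supseteq\{\mathsf a,\mathsf b\}$, a rewriting $\sigma$ of $\Gamma$-words and a sentence $\mathrm{Fail}$ with the following property. For every recursively enumerable set $\Lambda$ of sentences about $\{\mathsf a,\mathsf b\}$-words there is a finite word $q$ such that, for every nonempty $\{\mathsf a,\mathsf b\}$-word $w$, finite or infinite,*
$$w\models\Lambda\iff\text{no }\sigma^i(qw)\text{ with } i\in\mathbb N\text{ satisfies }\mathrm{Fail}.$$

*Proof.* We arrange that $\sigma^i(qw)=q_iw_i$. Here $q_i$ is a configuration of a fixed universal Turing machine, written in letters of its own. The word $w_i$ is $w$ with a finite stack of bits inserted after each position. The rewriting advances the machine by one step and executes the instruction, if any, that its state signals. The instructions act on all stacks at once:

- push the bit telling whether the position carries $\mathsf a$;
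- replace the two top bits by the result of NAND or of one of the operations of (W3);
- *test*, which pops the top bit.

Each of these is a rewriting. The sentence $\mathrm{Fail}$ says that the state signals *test* and some top bit is $0$.

Regard a sentence as a formula with a dummy free variable. Its expression from (W3), in postfix notation, is a sequence of instructions that pushes its truth value onto every stack. Let $q$ start a program that enumerates $\Lambda$ and signals these instructions for each sentence, followed by *test*. ∎

A *job* is a word $\#\,u\,v$, where the *fuel* $u$ consists of letters $\bullet$ and the *body* $v$ is a $\Gamma$-word. Here $\#,\bullet\notin\Gamma$. On a sum of jobs, the rewriting $\mathrm{step}$ deletes every job without fuel. In every other job it deletes the first $\bullet$ and applies $\sigma$ to the body.

A finite job $\#\bullet^nv$ is *safe* if no $\sigma^i(v)$ with $i<n$ satisfies $\mathrm{Fail}$. Let $\mathcal C$ be the set of finite concatenations of safe jobs. It is closed under $\mathrm{step}$, and it does not depend on $\Lambda$.

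**Lemma 6 (Padding).** *There is a computable sequence of nonempty words $V_0,V_1,\ldots\in\mathcal C$ such that*
$$V_mXV_m\equiv_rV_m\equiv_rV_r\qquad\text{for all }m\ge r\text{ and }X\in\mathcal C.$$

*Proof.* Reducing the fuel of a safe job from $n$ to $\min(n,2^r)$ preserves both safety and the $\equiv_r$-class. The safe jobs with fuel at most $2^r$ are defined by a sentence computable from $r$. By (W2) we can therefore compute safe representatives of all $\equiv_r$-classes of safe jobs. Closing under concatenation gives representatives of all elements of the finite monoid $\mathcal C/{\equiv_r}$. Let $Z_r$ be their concatenation, and put
$$V_0=\#,\qquad V_r=V_{r-1}Z_rV_{r-1}.$$

Let $v$ be the class of $V_r$, and let $x$ be any element of the monoid. Every element is a factor of $v$, so $v=y(vxv)z$ for some $y,z$. With $n=2^r$, (W1) gives
$$v=(yvx)^nvz^n=(yvx)^nvz^{n+1}=vz.$$
Symmetrically $v=yv$, and hence $v=(yv)x(vz)=vxv$. Finally, for $m>r$ the word $V_m$ has the form $V_rYV_r$ with $Y\in\mathcal C$. ∎

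### 3.4 Axiomatisation

The third layer is free and has fibres $U_m$, which are intended to be the words $V_m$. The fourth layer has fibres $J_m$. Using two separators $\dagger$ and $\ddagger$, let $D_m$ be obtained from
$$U_0\dagger U_1\dagger\cdots\dagger U_m\dagger J_m\ddagger W(o,m) \tag{3}$$
by replacing the $i$-th letter of the alphabet by $[i]$. Sentences about (3) translate into sentences about $D_m$. Let $\Lambda$ consist of the translations of the following sentences.

- **(Λ1)** For each $\theta\in\Theta$: the part after $\ddagger$ satisfies $\theta^W$.
- **(Λ2)** For each $r$: if $\dagger$ occurs more than $r$ times, then the segment ending at its $(r+1)$-st occurrence is $V_r$, and every later segment before $\ddagger$ is $\equiv_rV_r$.

The set $\Lambda$ is recursively enumerable, and its definition does not use the recursion for $J$. Take $q$ from Lemma 5, and let that recursion be
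$$J_0=V_0,\qquad J_{m+1}=U_{m+1}\ \ \mathrm{step}(J_m)\ \ \#\bullet^m q\,D_m\ \ U_{m+1}. \tag{4}$$

The finite theory $T$ consists of $A_1$, the axioms of the layers $U$ and $J$, and two further statements.

- Every $U_m$ and every $J_m$ is discrete, has endpoints, and is a sum of jobs.
- No job of any $J_m$ has nonempty fuel and a body satisfying $\mathrm{Fail}$.

### 3.5 Consistency and completeness

**Lemma 7.** *The structure $\mathfrak B$ expands to a model of $T$ with $U_m=V_m$ and with finitely many elements on each level.*

*Proof.* Define the other fibres by (1), (2) and (4). It suffices to show by induction that $J_m\in\mathcal C$ and that $J_m\equiv_rV_r$ for all $r\le m$. This is clear for $m=0$.

If it holds for $m$, then $D_m\models\Lambda$ by Lemmas 4 and 6. So the new job in (4) is safe by Lemma 5. Therefore $J_{m+1}=V_{m+1}XV_{m+1}$ with $X\in\mathcal C$, and Lemma 6 applies. ∎

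We call this the *intended model*.

**Lemma 8.** *$T$ proves $\mathrm{Th}(\mathfrak B)$, and all four layers are determined in $T$.*

*Proof.* Take a model of $T$. After passing to an elementary extension, we may assume that it has nonstandard numbers. Let $m$ be nonstandard. For every standard $i$, the fibre $J_{m+1+i}$ contains a job with nonempty fuel and body $\sigma^i(qD_m)$. By the last axiom and Lemma 5, $D_m\models\Lambda$.

Since $m$ can be arbitrarily large, (Λ1) and Lemma 4 show that every segment $[0,b]$ satisfies $\Theta$. By Lemma 1, the numbers satisfy $\mathrm{Th}(\mathfrak B)$.

By (Λ2), $U_r=V_r$ for standard $r$. The recursions then force all fibres of standard level to be the intended ones. Again by (Λ2), $U_m\equiv_rJ_m\equiv_rV_r$ for nonstandard $m$ and every standard $r$. So $T$ fixes the $\equiv_r$-classes of $U_m$ and $J_m$ for each $m<r$, and fixes a single class for all $m\ge r$. Thus $U$ and $J$ are determined, and Lemma 3 covers $K$ and $W$. ∎

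Merge the four new sorts into one sort $H$. Order $H$ by level, then by layer, then by index, then by position. In the intended model this order has type $\omega$, every level is nonempty, and the sizes of the levels tend to infinity.

**Theorem 9 (Two sorts).** *Let $\mathfrak B$ be a decidable arithmetic structure with finitely generated growth. Then $\mathfrak B$ has an expansion by one sort $H$ of order type $\omega$, and finitely many symbols, whose complete theory is axiomatised by the finite theory $T$. In particular, $T$ proves induction on both sorts for all its formulas.*

*Moreover, every formula is equivalent in $T$ to a Boolean combination of*

1. *formulas without free number variables, and*
2. *formulas of $\mathfrak B$ applied to number variables and to terms $\ell(h)$, where $h$ is a variable of sort $H$ and $\ell$ is a definable function with $\ell(h)\le\max(\mathrm{lev}(h),C)$.*

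*Proof.* Apply Lemma 2 to $J$, $U$, $W$ and $K$ in turn. This gives the stated normal form. The bound on $\ell$ holds because links and index coordinates never raise the level, and their numerical values are at most the level or below $C$.

In particular, every sentence is equivalent to a sentence of $\mathfrak B$. So $T$ is complete by Lemma 8, and it is true in the intended model by Lemma 7. ∎

## 4 Induction without new sorts

We now identify $H$ with a set of numbers on which $\mathfrak B$ sees essentially only the order. We first assume that a suitable set is given, and then construct one for every decidable NIP structure.

### 4.1 Structures with a ruler

Let $S\subseteq\mathbb N$ be infinite with $0\in S$. Write $\nu(x)$ for the least element of $S$ greater than $x$. Write $\pi(x)$ for the greatest element of $S$ less than $x$, with $\pi(0)=0$.

Given a formula $\theta(x,\bar z,\bar y)$ and a number $d$, call $s\in S$ a *break* for $\bar y$ if $\theta(s,\bar z,\bar y)$ and $\theta(\nu(s),\bar z,\bar y)$ have different truth values for some $\bar z\le\pi^d(s)$.

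**Definition 10.** A definable set $S$ as above is a *ruler* of $\mathfrak B$ if for every formula $\theta$ there are $d$ and $N$ such that no $\bar y$ has more than $N$ breaks.

**Theorem 11.** *A decidable arithmetic structure with a ruler has an expansion on the same universe whose theory is finitely axiomatisable.*

*Proof.* **Growth.** Let $g$ be definable, and apply Definition 10 to the formula $g(z)\le x$. If $g(z)>\nu^{d+1}(z)$, then $\pi(g(z))$ is a break. There are only finitely many breaks, so $g$ is bounded by an iterate of $\nu$. Hence Theorem 9 applies and gives a theory $T$.

**Axioms.** Let $T^*$ extend $T$ by a function $\mathrm{val}$, with axioms saying that $\mathrm{val}$ is an order isomorphism from $H$ onto $S$ and that $\mathrm{lev}(h)\le\mathrm{val}(h)$. The intended model of $T$ expands to a model of $T^*$.

For each $d$, the theory $T^*$ proves that all $h$ beyond some standard element satisfy
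$$\max(\mathrm{lev}(h),C)\le\pi^d(\mathrm{val}(h)). \tag{5}$$
Indeed, let $h'$ be the $(d+1)$-st predecessor of $h$. Once the levels are large enough, we have $C\le\mathrm{lev}(h)\le\mathrm{lev}(h')+1\le\nu(\mathrm{val}(h'))=\pi^d(\mathrm{val}(h))$.

**Elimination.** Let $\mathrm{pos}(x)$ be the preimage under $\mathrm{val}$ of the least element of $S$ that is at least $x$. Form terms from $\mathrm{val}$, $\mathrm{pos}$ and the functions definable in $T$. Call a formula *simple* if it is a formula of $T$ applied to such terms. We show that every formula is equivalent in $T^*$ to a simple one.

Simple formulas are closed under Boolean operations. Consider an existential quantifier in front of a simple formula. Introduce a variable of sort $H$ for each argument of $\mathrm{val}$ and each value of $\mathrm{pos}$, and distinguish cases on the order of these variables. We obtain a disjunction of formulas
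$$\exists h_1<\dots<h_n\ \ \psi(\bar h,\mathrm{val}(h_1),\dots,\mathrm{val}(h_n),\bar p), \tag{6}$$
where $\psi$ is a formula of $T$ that has absorbed the original quantifier. We use induction on $n$. It suffices to remove $\mathrm{val}(h_n)$ at the cost of new terms in $\bar p$, since $\exists h_n$ can then be absorbed as well.

Put $\psi$ into the normal form of Theorem 9. Then $\mathrm{val}(h_n)$ occurs only in formulas $\theta(\mathrm{val}(h_n),\bar z,\bar y)$ of $\mathfrak B$. Here $\bar y$ consists of terms in $\bar p$, and $\bar z$ consists of the terms $\mathrm{val}(h_i)$ with $i<n$ and $\ell(h_i)$ with $i\le n$. Choose $d$ large enough for all these $\theta$. We distinguish three cases, each described by a formula of $T$.

- If $h_n$ is one of the finitely many elements excluded from (5), then $\mathrm{val}(h_n)$ is a known standard number.
- If $h_n$ is the $j$-th successor of $h_{n-1}$ with $j\le d$, then $\mathrm{val}(h_n)=\nu^j(\mathrm{val}(h_{n-1}))$.
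- Otherwise $\bar z\le\pi^d(\mathrm{val}(h_n))$.

In the third case, let $\kappa_1(\bar y),\kappa_2(\bar y),\dots$ be definable functions listing the at most $N$ breaks. For $s\in S$ and $\bar z\le\pi^d(s)$, the formula $\theta(s,\bar z,\bar y)$ is equivalent to $\theta(\kappa_j(\bar y),\bar z,\bar y)$, where $\kappa_j(\bar y)$ is the least break that is at least $s$. If there is no such break, it is equivalent to "$\theta(x,\bar z,\bar y)$ holds for all large $x\in S$". These statements are true in $\mathfrak B$, hence provable in $T$. For $s=\mathrm{val}(h_n)$, the applicable alternative is found by comparing $h_n$ with the terms $\mathrm{pos}(\kappa_j(\bar y))$. This removes $\mathrm{val}(h_n)$.

**Completeness.** The theory $T$ is complete, and every element of its intended model is definable. So the intended model is an elementary substructure of every model of $T$. On this substructure, the axioms force $\mathrm{val}$ and $\mathrm{pos}$ to take their intended values. Thus every simple sentence has the same truth value in all models of $T^*$, and $T^*$ is complete.

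**One sort.** Transport the symbols involving $H$ to relations on $\mathbb N$ along $\mathrm{val}$. In the axioms of $T^*$, let the variables of sort $H$ range over $S$, and read $\mathrm{val}$ as the identity. Add that the new relations are false whenever an argument of former sort $H$ lies outside $S$. Every model of these finitely many axioms is obtained in this way from a model of $T^*$. They are therefore complete. ∎

### 4.2 Arbitrary NIP structures

Let $\mathfrak B$ be a decidable NIP arithmetic structure. Enumerate its formulas with a distinguished variable as $\varphi_1(x,\bar z),\varphi_2(x,\bar z),\dots$. The *$\varphi$-trace* of $x$ on $[0,b]$ is the set of $\bar z\le b$ satisfying $\varphi(x,\bar z)$.

**Chains.** We define nonempty sets $X_n(b)$ that decrease in both $n$ and $b$. Let $X_0(b)=\{x:x>b\}$. Given $X_{n-1}$, call a $\varphi_n$-trace on $[0,b]$ *persistent* if it is realised in $X_{n-1}(b')$ for every $b'$. Restrictions of persistent traces are persistent. By the pigeonhole principle, persistent traces exist, and each has a persistent extension to $[0,b+1]$.

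Order tuples by their maximum and then lexicographically, and compare traces at their first difference. The least persistent traces on the segments $[0,b]$ then extend one another. Let $X_n(b)$ consist of the elements of $X_{n-1}(b)$ whose trace on $[0,b]$ is the least persistent one. This has the required properties.

Write $b\prec_n x$ for $x\in X_n(b)$. Traces can be quantified over through the elements realising them, so a formula defining $\prec_n$ can be computed from $n$. An *$n$-chain above $b$* is a sequence with $b\prec_nx_1\prec_nx_2\prec_n\cdots$. If $b$ is not mentioned, it is $0$. Subsequences of chains are chains.

If $\varphi=\varphi_n$ and $\max\bar z\prec_nx$, then $\varphi(x,\bar z)$ is equivalent to
$$\varphi^\infty(\bar z):=\forall x'\,(\max\bar z\prec_nx'\to\varphi(x',\bar z)).$$
Applying this repeatedly to the last element of a chain gives:

- **(C1)** For every formula $\varphi(x_1,\dots,x_k,\bar z)$ there is $n$ such that, for $\bar z\le b$, it has the same truth value on all $n$-chains of length $k$ above $b$.

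Hence, in an elementary extension, a sequence that is an $n$-chain for all $n$ is indiscernible. By NIP and compactness we obtain:

- **(C2)** For every formula $\varphi(\bar x,\bar y)$ there are $n$ and $N$ such that, for any $\bar y$, it changes its truth value fewer than $N$ times along successive disjoint tuples of an $n$-chain.

For a formula $\theta(x,\bar z,\bar y)$, let $\eta(b,x,x',\bar y)$ say that $\theta(x,\bar z,\bar y)$ and $\theta(x',\bar z,\bar y)$ differ for some $\bar z\le b$.

**Lemma 12.** *There are $n\ge1$ and $N$ such that, for any $\bar y$, no $n$-chain consists of $N$ successive triples that all satisfy $\eta$.*

*Proof.* Take $n_0,N_0$ from (C2), large enough for $\eta$ both as a formula in triples $(b,x,x')$ and as a formula in pairs $(x,x')$. Put $M=2N_0+2$. Take $n\ge\max(n_0,1)$ from (C1) for
$$\delta(x_1,\dots,x_M,b):=\exists\bar y\bigwedge_{i<j}\eta(b,x_i,x_j,\bar y).$$

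Suppose that there are arbitrarily long $n$-chains of triples $(b_i,x_i,x_i')$ satisfying $\eta$ for some $\bar y$. By Ramsey's theorem we may assume that $\eta(x_i,x_j,x_k,\bar y)$ has the same truth value for all $i<j<k$. If this value were false, we could alternate original triples with triples $(x_i,x_{i+1},x_{i+2})$, contradicting (C2). So it is true. Put $b=x_1$. Then $\delta$ holds for one $n$-chain above $b$, and therefore for all of them.

The number $b$ lies in $\mathbb N$, so there are finitely many possible traces on $[0,b]$. Take an $n$-chain above $b$ consisting of $M/2$ pairs, each followed by a group with more elements than there are traces. By $\delta$, some $\bar y'$ makes $\eta(b,\cdot,\cdot,\bar y')$ true on all these pairs. By the pigeonhole principle, it is false on some pair within each group. This gives more than $N_0$ changes of truth value, contradicting (C2). ∎

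Define the *critical points* of $\bar y$ for $\theta$ as follows. Let $e_0=0$. Let $e_{j+1}$ be the least $x'$, if there is one, such that
$$e_j\prec_nb\prec_nx\prec_nx'\quad\text{and}\quad\eta(b,x,x',\bar y)$$
for some $b,x$. By Lemma 12 there are at most $N$ critical points. Each is a function of $\bar y$ definable in $\mathfrak B$, which we set to $0$ where it is undefined.

**The set $S$.** Put $s_0=0$ and $s_n=\min X_n(s_{n-1})$, and let $S=\{s_0,s_1,\dots\}$. This sequence is computable. Let $T_S$ consist of $\mathrm{Th}(\mathfrak B)$, the statement that $\nu$ and $\pi$ are total, and the following axioms for each $n\ge1$:

- the first $n+1$ elements of $S$ are $s_0,\dots,s_n$;
- $\pi(s)\prec_ns$ for all $s\in S$ with $s\ge s_n$.

The theory $T_S$ is recursively enumerable and true in $(\mathfrak B,S)$. In the rest of this section, *terms* are built from $\nu$, $\pi$ and the functions definable in $\mathfrak B$.

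**Lemma 13.** *For each formula $\varphi(u_1,\dots,u_k,\bar z,\bar y)$ of $\mathfrak B$ there is a finite list $P$ of $S$-valued terms in $\bar y$ for which $T_S$ proves the following. If $u_1<\dots<u_k$ lie in $S$ and $\bar z\le\pi(u_1)$, then $\varphi$ is equivalent to a formula of $\mathfrak B$ in $\bar z$, $\bar y$ and $P$. Which formula this is depends only on the order relations among $\bar u$ and $P$.*

*Proof.* Let $k=1$, and take $n$ from Lemma 12 for $\varphi$. Let $P$ consist of $s_0,\dots,s_n$ and of $\pi(e)$, $\nu\pi(e)$, $\nu^2\pi(e)$ for all critical points $e$.

Suppose that $u<u'$ lie in $S$ and that $[u,u')$ contains no member of $P$. Then $\pi(u)\ge s_n$, and no critical point lies in $(\pi^2(u),u']$. So the last critical point $e\le u'$ satisfies
$$e\prec_n\pi(u)\prec_nu\prec_nu'.$$
As no critical point lies in $(e,u']$, the formula $\eta(\pi(u),u,u',\bar y)$ is false. Thus $u$ may be replaced by $u'$ in $\varphi$ whenever $\bar z\le\pi(u)$.

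In particular, $u$ may be replaced by the least member of $P$ that is at least $u$. If there is none, $u'$ can be arbitrarily large, and $\varphi$ is equivalent to $\varphi^\infty(\bar z,\bar y)$.

For $k>1$, apply this to $u_k$, counting $u_1,\dots,u_{k-1}$ among the $\bar z$. Then apply the induction hypothesis to the finitely many resulting formulas, with the new terms as further parameters. ∎

**Lemma 14.** *The structure $(\mathfrak B,S)$ is decidable, and $S$ is a ruler of it.*

*Proof.* We first show that in $T_S$ every formula is equivalent to a formula of $\mathfrak B$ applied to terms. Membership in $S$ has this form, since it says $\pi(x+1)=x$.

Consider an existential quantifier in front of such a formula. Each value of $\nu$ or $\pi$ can be specified by two adjacent elements of $S$ enclosing the argument. After distinguishing cases on the order of these elements, we obtain a disjunction of formulas
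$$\exists u_1<\dots<u_k\in S\ \ \big(\alpha(\bar u)\wedge\varphi(\bar u,\bar y)\big). \tag{7}$$
Here $\alpha$ is a conjunction of equations $u_{i+1}=\nu(u_i)$, and $\varphi$ is a formula of $\mathfrak B$ that has absorbed the original quantifier.

By Lemma 13, we can rewrite $\varphi$ so that $\bar u$ occurs only in order comparisons among $\bar u$ and $S$-valued terms in $\bar y$. Quantifier elimination for the discrete order $(S,<,0,\nu)$ then removes $\bar u$. This proves the claim. Closed terms denote the same standard numbers in all models of $T_S$. So $T_S$ is complete, and hence decidable.

Now let $\theta(x,\bar z,\bar y)$ be any formula of $(\mathfrak B,S)$. For $x\in S$, both $\theta$ and $\neg\theta$ are disjunctions of formulas as in (7), with matrix $\varphi(\bar u,\bar z,\bar y)$ and with an additional condition $x=u_i$. Let $k$ bound the lengths of the tuples $\bar u$. For each matrix and each $j$, apply Lemma 13 to the variables from $u_j$ onwards, counting the earlier ones among the $\bar z$. Let $P$ collect all resulting terms in $\bar y$.

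Suppose that $s\in S$ is more than $k$ steps in $S$ away from every member of $P$, and that $\bar z\le\pi^k(s)$. Take a witness $\bar u$ for whichever of $\theta(s,\bar z,\bar y)$ and its negation holds. Consider the maximal run of consecutive elements of $S$ in $\bar u$ that contains $s$, and let $u_j$ be its first element.

Apply $\nu$ to every element of this run. By maximality, the tuple remains strictly increasing and still satisfies $\alpha$. Its order relations with $P$ are unchanged. Moreover, $\bar z$ and the entries before $u_j$ are at most $\pi(u_j)$. By Lemma 13, the shifted tuple still satisfies $\varphi$, and so it witnesses the same formula at $\nu(s)$.

Thus, with $d=k$, there are at most $(2k+1)|P|$ breaks. ∎

**Theorem 15 (Main theorem).** *Let $\mathfrak B=(\mathbb N,<,R_1,\dots,R_k)$ be NIP. The following are equivalent.*

1. *The theory of $\mathfrak B$ is decidable.*
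2. *There is an expansion $\mathfrak B^*$ of $\mathfrak B$ by finitely many relations on $\mathbb N$ such that $\mathrm{Th}(\mathfrak B^*)$ is finitely axiomatisable.*

*In that case the finitely many axioms are conservative over $\mathrm{Th}(\mathfrak B)$, and they prove the induction axiom for every formula of their own language.*

*Proof.* A complete finitely axiomatisable theory is decidable, so (2) implies (1). The converse follows from Lemma 14 and Theorem 11. The axioms prove exactly the sentences true in $\mathfrak B^*$, which gives the last claim. ∎

## 5 Examples

**Infinite words.** Every linear order with unary predicates is NIP [24]. Hence $(\mathbb N,<,P_1,\dots,P_k)$ has a finitely axiomatisable expansion exactly when it is decidable. An example is $(\mathbb N,<)$ with a predicate for the squares [7].

**Addition.** Presburger arithmetic is decidable and NIP. So are its expansion by the powers of two and its expansion by the factorials [15, 23]. For such structures the new relations can be merged into one set.

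**Corollary 16.** *If $\mathfrak B$ is a decidable NIP arithmetic structure in which addition is definable, then $\mathrm{Th}(\mathfrak B,P)$ is finitely axiomatisable for some computable $P\subseteq\mathbb N$.*

*Proof.* In the structure $\mathfrak B^*$ constructed above, let $e(x)\in S$ be the first element of level $x$. Choose $k\ge1$ with $\nu^k(z)>2z$ for all $z$, and put $F(x)=e(k(x+1))$. Then $F(x)>x$ and $F(x+1)>2F(x)$.

Let $P_0=F(\mathbb N)$ and $P_1=\{F(x)+x:x\in\mathbb N\}$. These two sets define $F$, because $F(x)=u$ holds exactly when $u\in P_0$, $x<u$ and $u+x\in P_1$. The map $(x,y)\mapsto F(x+y)+x$ is injective, so its iterates code each new relation by a set. This gives sets $P_0,\dots,P_{n-1}$. Put $P=\{nx+i:i<n,\ x\in P_i\}$.

The structures $(\mathfrak B,P)$ and $\mathfrak B^*$ are interdefinable, and this preserves finite axiomatisability. The set $P$ is computable because the theory is decidable. ∎

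**Büchi arithmetic.** Let $V_2(x)$ be the largest power of two dividing $x$. The structure $(\mathbb N,<,+,V_2)$ is decidable [2, 14]. It has the independence property, so Theorem 15 does not apply. Its definable functions are recognised by finite automata, so by the pumping lemma they are bounded by iterates of $2x+1$. Theorem 9 therefore gives it a finite complete extension with full induction, using a second copy of $\mathbb N$.

## 6 Conclusion

For NIP structures over $(\mathbb N,<)$, reflection can be carried out so that no true sentence of the extended language is left unproved, and decidability is the exact condition for this. The construction uses no truth predicate for its own language. Each required sentence is checked after a number of steps that depends on the sentence, and the padding prevents any single formula from following all these checks.

The axioms contain a universal Turing machine, and we claim no bounds on proof length or search time. For structures with the independence property, we obtain a one-sorted expansion only when a decidable expansion with a ruler is available. It would be interesting to find small complete axiom systems for particular structures, and to see how first-order provers behave on them.
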